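# A Sharp Lower Bound for the Guaranteed Convergence Particle Swarm Optimiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the guaranteed convergence particle swarm optimiser (GCPSO) of Van den Bergh and Engelbrecht, the best particle samples a cube of adaptive radius. This paper determines how fast a choice of radius can make the algorithm on convex problems. Fix the dimension $n\ge2$, the swarm size, an inertia weight in $(0,1)$ and positive acceleration coefficients. If the initial level set has diameter at most 1 and the optimality region contains a cube of side $d$, then a radius schedule depending on $d$ finds that region in $O(d^{-(n-1)})$ iterations, with any prescribed probability below 1. An explicit norm on a thin search space shows that this order is optimal among success-based rules with bounded radius growth, a class that includes the published rule. In high dimension, under conditions met by the standard parameters, there are also convex functions on the cube for which the GCPSO needs $V^{-(1-\gamma)}$ evaluations, where $1/V$ is the cost of blind search and $\gamma>0$ is arbitrarily small.

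**Keywords:** Particle swarm optimisation, lower bounds, first hitting time, convex optimisation, random search

## 1. Introduction

The particle swarm optimiser (PSO) of Kennedy and Eberhart [7] moves a population of points under the influence of inertia and of the best positions found so far. The swarm can come to rest away from any minimum. To prevent this, Van den Bergh and Engelbrecht [1, 2] let the best particle sample a cube whose radius responds to successes and failures. The resulting algorithm is the GCPSO.

Their convergence argument follows Solis and Wets [12]. It joins the current point to a ball in the optimality region by a cone, and uses the fact that this cone has positive probability. For a ball of diameter $d$ at unit distance, the solid angle of the cone is of order $d^{n-1}$. This is little better than the probability $d^n$ of hitting the ball by blind search, that is, by independent uniform sampling of a unit cube. One might expect the estimate to be very pessimistic, since it ignores both the adaptation of the radius and the rest of the swarm.

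It is shown here that the cone gives the right order. The lower bounds cover every rule which sets the radius from the record of successes and failures, starts from a bounded radius, and stays below a constant multiple of the last successful radius. The inertia weight lies in $(0,1)$, and the swarm is initialised at random.

* For fixed dimension $n\ge2$ and swarm size, every such rule needs $\Omega(d^{-(n-1)})$ iterations on an explicit norm over a thin search space (Theorem 5.1).
* One such rule, chosen with knowledge of $d$, solves every convex problem with the same size parameters in $O(d^{-(n-1)})$ iterations (Theorem 5.2).
* In high dimension, under a mild condition on the coefficients, the search space may be the ordinary cube. The GCPSO then gains no fixed power over blind search on suitable convex functions, and restarts do not remove the exponential cost (Corollaries 6.3 and 6.4).

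Section 2 defines the algorithm, and Section 3 reviews earlier results. The trajectory of the best particle is studied in Section 4. Section 5 proves the matching bounds, and Section 6 treats high-dimensional cubes. A lemma on the remaining particles is proved in Appendix A.

## 2. The Guaranteed Convergence PSO

A function $f:\mathbb R^n\to\mathbb R$ is minimised by $h$ particles. Particle $i$ has position $x_{i,t}$, velocity $v_{i,t}$ and personal best position $y_{i,t}$, which changes only on a strict improvement. The particle $\tau$ with the best personal best is called the *leader*, and $\hat y_t=y_{\tau,t}$. The other particles are *followers*. A leader is replaced only by a strictly better particle, and other ties are broken by index.

In step $t$, a follower uses
$$v_{ij,t+1}=wv_{ij,t}+\phi_1(y_{ij,t}-x_{ij,t})+\phi_2(\hat y_{j,t}-x_{ij,t}),\qquad x_{i,t+1}=x_{i,t}+v_{i,t+1},\tag{1}$$
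where $\phi_1\sim U(0,c_1)$ and $\phi_2\sim U(0,c_2)$ are drawn afresh for each $i,j,t$. The leader uses
$$x_{\tau,t+1}=\hat y_t+z_t,\qquad z_t=wv_{\tau,t}+\rho_tu_t,\qquad v_{\tau,t+1}=x_{\tau,t+1}-x_{\tau,t},\tag{2}$$
where $u_t$ is uniform on $[-1,1]^n$ and $\rho_t>0$ is the *radius*.

Throughout, $0<w<1$ and $c_1,c_2>0$. The initial positions $x_{i,0}=y_{i,0}$ are uniform on a search space $\mathcal S$. The initial velocities are uniform on $[-\bar v,\bar v]^n$, where $0\le\bar v\le1$. All draws are independent, and there is no clamping. The symbol $\|\cdot\|$ denotes the maximum norm, in which diameters are also measured. The positive constants $c,C$ may change from line to line.

### 2.1. Radius Rules

The *outcome* of step $t$ is a *success* if $f(\hat y_{t+1})<f(\hat y_t)$, and a *failure* otherwise. Fix $\Gamma\ge1$.

**Radius condition:** *The radius $\rho_t$ is a function of the outcomes of steps $0,\dots,t-1$. If none of these is a success, then $\rho_t\le\Gamma$. Otherwise $\rho_t\le\Gamma\rho_s$, where $s$ is the last success.*

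Subject to this condition, the rule may be tailored to $f$. The rule of [2] doubles the radius after a run of successes and halves it, down to a floor, after a run of failures. It satisfies the condition with $\Gamma=\max\{4,\rho_0\}$ for all thresholds and all floors, even if doubling takes effect one step late. Every non-increasing schedule with $\rho_0\le\Gamma$ also satisfies it.

### 2.2. The Frozen Swarm

The *frozen swarm* uses the same random numbers as the GCPSO, but never updates the personal best of a follower. Its leader therefore performs a one-particle GCPSO. The two swarms coincide until some follower first visits a point better than its personal best.

Two elementary estimates will be used repeatedly. Given the past, the coordinates of a follower's next position are independent. By (1) and the triangle inequality, the density of coordinate $j$ is at most
$$\frac1{\max\{c_1|y_{ij,t}-x_{ij,t}|,\ c_2|\hat y_{j,t}-x_{ij,t}|\}}\le\frac{c_*}{|y_{ij,t}-\hat y_{j,t}|},\qquad c_*=\frac1{c_1}+\frac1{c_2}.\tag{3}$$
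Secondly,
$$\operatorname{vol}\{\xi\in\mathbb R^a:\|\xi\|_1\le as\}=\frac{(2as)^a}{a!}\le(2es)^a.\tag{4}$$

## 3. Earlier Results

Witt [13] proved that a one-particle GCPSO, in which the velocity plays no role, comes within distance $\varepsilon$ of the minimiser of the sphere function in $O(n\log(1/\varepsilon))$ iterations from unit distance. Lehre and Witt [8] showed that the original PSO can have infinite expected hitting time. They proposed hitting times polynomial in $n$ and $1/\varepsilon$ as a standard of efficiency. Other methods that use only function values meet this standard on convex Lipschitz functions [10]. Section 6 shows that the GCPSO does not.

Jägersküpper [6] proved that search along isotropic random directions needs $\Omega(n)$ steps to halve the distance to the optimum. Lower bounds for a discrete PSO are given in [9].

The closest earlier work concerns premature convergence. Glasmachers [3] proved a decrease guarantee for elitist search, and showed that the (1+1) evolution strategy can converge prematurely on ridges. Huang and Zhang [5] proved non-convergence results for probabilistic direct search. In those settings the step size can collapse to zero, which the floor of the GCPSO forbids. The bounds below allow a floor, momentum and a full swarm.

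Helwig and Wanka [4] showed that particles tend to leave a high-dimensional box in the first iteration. Lemma 6.1 extends this effect to exponentially many iterations. The contraction argument in Lemma 4.2 is borrowed from the analysis of pure adaptive search [11].

## 4. Trajectory of the Global Best Particle

This section concerns a single particle, so the particle index is omitted. Put $\lambda=\sqrt{w(2-w)}<1$.

### 4.1. Momentum

Once the outcomes and radii are prescribed, (2) is a linear recursion. It is stable for every sequence of outcomes.

**Lemma 4.1.** *If $x_0=\hat y_0$, then for any outcomes, radii and vectors $v_0,u_0,u_1,\dots$,*
$$\|wv_t\|\le\lambda^t\|v_0\|+\sum_{s<t}\lambda^{t-s}\rho_s\|u_s\|.\tag{5}$$

**Proof:** Let $q_t=x_t-\hat y_t$, and use the norm $N(q,v)=\max\{\|q\|,\|v\|,\|q-v\|\}$. Without noise, a failure maps $(q,v)$ to $(wv,\,wv-q)$ and a success maps it to $(0,\,wv-q)$. The noise in step $s$ adds a vector of norm $\rho_s\|u_s\|$.

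Since $wv-q=w(v-q)-(1-w)q$, the image $(q',v')$ under either map satisfies
$$N(q',v')\le wN(q,v)+(1-w)\|q\|\le N(q,v),\qquad\|q'\|\le wN(q,v).$$
Two consecutive maps therefore contract by $w+(1-w)w=\lambda^2$, and any product of $k$ maps has norm at most $\lambda^{k-1}$. Summing the contributions and using $w\le\lambda^2$ gives (5). ■

### 4.2. The Decrease Caused by a Success

Let $A$ be a set of $a\ge1$ coordinates. A convex function $f\ge0$ is called *$A$-sharp* if, whenever the coordinates outside $A$ are fixed, it has the form $\psi(\|x_A-p\|_1/a)$, where $\psi(s')-\psi(s)\ge s'-s$ for $s'\ge s$. Both $\psi$ and $p$ may depend on the fixed coordinates.

**Lemma 4.2.** *Let $g$ be such a restriction of an $A$-sharp function. Let $X$ be uniform on an axis-parallel cube $Q\subset\mathbb R^A$ of side $2\rho$. For a level $H$, put $D=\max\{0,H-\min_Qg\}$. Then*
$$P(g(X)\le H)\le(eD/\rho)^a,\qquad P\Big(g(X)\le H-\frac D{2a}\Big)\ge\frac12P(g(X)\le H).$$

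**Proof:** Let $q$ be the coordinatewise projection of $p$ onto $Q$. On $Q$ one has $\|X-p\|_1=\|X-q\|_1+\|q-p\|_1$. Thus $g(X)\ge g(q)+\|X-q\|_1/a$, and (4) gives the first inequality.

By convexity, contraction towards $q$ with ratio $1-1/(2a)$ maps $Q\cap\{g\le H\}$ into $Q\cap\{g\le H-D/(2a)\}$. It multiplies volume by $(1-1/(2a))^a\ge1/2$. ■

### 4.3. Path Length

By Lemma 4.2, a success typically lowers $f$ by an amount proportional to its radius. Once $f$ is small, the successful radii must therefore have a small sum, however many successes there are.

**Lemma 4.3.** *Let $f$ be $A$-sharp, and assume the radius condition. Fix an initial state with $x_0=\hat y_0$ and $\|v_0\|\le1$, numbers $F,\theta,k>0$, and an integer $T\ge1$. Let $\sigma\ge1$ be the first time such that step $\sigma-1$ is a success and $f(\hat y_\sigma)\le F$. With probability at least $1-2T(e\theta)^a-e^{-k}$, all radii before time $T$ are at most*
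$$\bar\rho=\Gamma\max\{1,f(\hat y_0)/\theta\},$$
*and for every $\ell\ge0$,*
$$\sum_{\sigma+\ell\le t<T}\|\hat y_{t+1}-\hat y_t\|\le\frac{\lambda^\ell\bar\rho+\Gamma(8a+2k+1)F/\theta}{(1-\lambda)^2}.\tag{6}$$

**Proof:** In step $t$, condition on the past and on the coordinates of $u_t$ outside $A$. Let $D_t$ be the quantity in Lemma 4.2 for $H=f(\hat y_t)$. Call the step *regular* if $D_t\ge\theta\rho_t$. A regular step has $\rho_t\le f(\hat y_t)/\theta$.

By Lemma 4.2, each of the following has conditional probability at most $(e\theta)^a$:

* an irregular step succeeds;
* a step with $\theta\rho_t>F$ produces a value at most $F$.

Exclude these events for all $t<T$. The radius condition then gives $\rho_t\le\bar\rho$ for $t<T$. Moreover, $\rho_{\sigma-1}\le F/\theta$ if $\sigma\le T$.

Let $I_t$ indicate that $t\ge\sigma$ and step $t$ is a regular success. Let $J_t$ indicate that, in addition, $f$ decreases by at least $\theta\rho_t/(2a)$. Put $\xi_t=\theta\rho_t/F$, which is at most 1 for regular $t\ge\sigma$. The total decrease after time $\sigma$ is at most $F$, so $\sum\xi_tJ_t\le2a$.

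Level sets of the restriction in Lemma 4.2 have measure zero. Hence, given $I_t=1$, the conditional probability that $J_t=1$ is at least $1/2$. The convex function $e^{\xi/2}(1+e^{-2\xi})/2$ is at most 1 at both ends of $[0,1]$, and so throughout that interval. It follows that $\exp\sum_{s<t}\xi_s(I_s/2-2J_s)$ is a supermartingale. Thus $E\exp(\frac12\sum\xi_tI_t)\le e^{4a}$, and except with probability $e^{-k}$,
$$\sum_t\rho_tI_t\le(8a+2k)F/\theta.\tag{7}$$

By (5), a success at time $t$ moves $\hat y$ by at most $\lambda^t+\sum_{s\le t}\lambda^{t-s}\rho_s$. The first term and the terms with $s<\sigma$ total at most $\lambda^{t-\sigma}\bar\rho/(1-\lambda)$. Summing over $t\ge\sigma+\ell$ gives the first part of (6).

For the remaining terms, let $\sigma-1=t_0<t_1<\cdots$ be the successes from step $\sigma-1$ to step $T-1$. For $t_{i-1}<s\le t_i$, the radius $\rho_s$ is at most $\Gamma\rho_{t_{i-1}}$ and affects only successes at times $t\ge t_i$. These values of $s$ together contribute at most $\Gamma\rho_{t_{i-1}}/(1-\lambda)^2$. Now sum over $i$, using (7) and $\rho_{t_0}\le F/\theta$. ■

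## 5. Rate of Convergence in Fixed Dimension

**Problem $\mathcal P(d)$.** *Given are a convex function $f:\mathbb R^n\to\mathbb R$, a compact convex search space $\mathcal S$ and an optimality region $R=\{f<H\}$. The set $\{f\le\max_{\mathcal S}f\}$ has diameter at most 1, and $R\cap\mathcal S$ contains an axis-parallel cube of side $d>0$. The objective is to find a point of $R$.*

In this section $n\ge2$, $h\ge1$, $w,c_1,c_2,\Gamma$ and an error probability $\alpha\in(0,1)$ are fixed. Constants may depend on these, but not on $d$, the instance or the radius rule.

### 5.1. Lower Bound

**Theorem 5.1.** *There is $c>0$ such that, for all sufficiently small $d$, some instance of $\mathcal P(d)$ in which $f$ is a norm has the following property. For every rule satisfying the radius condition,*
$$P(\hat y_T\in R)\le\alpha\qquad\text{whenever }T\le c\,d^{-(n-1)}.$$

**Proof:** Put $a=n-1$, $\delta=\alpha/(160h)$ and $\varepsilon=d/(2\delta)$. Take $d$ so small that $\varepsilon\le\min\{1/(8a),\delta/2\}$. Define
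$$r(x)=\frac1a\sum_{j<n}|x_j-x_n|,\qquad f(x)=r(x)+8\varepsilon|x_n|,\qquad R=\{f<8\varepsilon\delta\},$$
$$\mathcal S=\{x:|x_n|\le1/8,\ |x_j-x_n|\le\varepsilon\text{ for }j<n\}.$$
The function $f$ is $\{1,\dots,a\}$-sharp and is at most $2\varepsilon$ on $\mathcal S$. The set $\{f\le2\varepsilon\}$ lies in $[-1/2,1/2]^n$, and $R\cap\mathcal S$ contains $[-\varepsilon\delta,\varepsilon\delta]^n$. This is therefore an instance of $\mathcal P(d)$. Points of $R$ have $|x_n|<\delta$. Consider the frozen swarm.

*Initial positions.* The last coordinates are independent with density 4, and each particle is independent of the best of the others. Except with probability $16h\delta+24h\delta=\alpha/4$, it follows that $|\hat y_{n,0}|>2\delta$ and that every follower has $|y_{in,0}-\hat y_{n,0}|>3\delta$.

*Late moves of the leader.* Apply Lemma 4.3 with $F=2\varepsilon$, $k=\ln(4/\alpha)$ and $\theta=C_1\varepsilon$, where $C_1\ge2$. Then $\bar\rho=\Gamma$, and step $\sigma-1$ is the first success. Choose the constants $C_1$ and $\ell$ so that the right side of (6) is at most $\delta/2$. The exceptional probability is at most $\alpha/4+CT\varepsilon^a$.

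*Early moves of the leader.* It remains to bound the moves in steps $\sigma-1,\dots,\sigma+\ell-1$. At such a step $t$, all earlier successes lie among the preceding $\ell$ steps. There are thus at most $2^\ell$ relevant outcome sequences for each $t$.

Write $v_{\tau,0}=\bar vu_{-1}$, with $u_{-1}$ uniform on $[-1,1]^n$. Prescribing an outcome sequence gives
$$z_t=\sum_{s=-1}^t\beta_su_s$$
with deterministic coefficients. Suppose that $\max_s|\beta_s|\ge\gamma$. The coordinates of this linear combination are then independent, with densities at most $1/(2\gamma)$. Conditioning on the last coordinate and using (4) gives $P(r(z_t)\le4\varepsilon)\le(4e\varepsilon/\gamma)^a$.

A success requires $r(z_t)\le4\varepsilon$, since $r$ is a seminorm. Except with probability $2^\ell T(4e\varepsilon/\gamma)^a$, every early success therefore has $\max_s|\beta_s|<\gamma$. On the event of Lemma 4.3, Lemma 4.1 also gives $|\beta_s|\le\Gamma\lambda^{t-s}$ for $s\ge0$. Each early move then has length at most
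$$\gamma+\sum_{j\ge0}\min\{\gamma,\Gamma\lambda^j\}.$$
Choose the constant $\gamma$ so that this is at most $\delta/(2\ell+2)$. Outside the exceptional events, $\|\hat y_t-\hat y_0\|\le\delta$ for all $t\le T$.

*Followers.* While this last inequality holds, the initial separation gives $|y_{ij,0}-\hat y_{j,t}|\ge3\delta-2\varepsilon-\delta\ge\delta$ for every follower and coordinate. An improvement requires $r(x_{i,t+1})<2\varepsilon$. By (3) and (4), its conditional probability is at most $(4ec_*\varepsilon/\delta)^a$.

Altogether, except with probability $\alpha/2+CT\varepsilon^a$, the true and frozen swarms agree up to time $T$, and $|\hat y_{n,T}|>\delta$. Since $\varepsilon$ is a constant multiple of $d$, the theorem follows. ■

In this example $R$ occupies at least the fraction $(4\delta)^n$ of $\mathcal S$. Blind search of $\mathcal S$ therefore needs a bounded expected number of samples as $d\to0$.

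### 5.2. A Matching Upper Bound

The main difficulty in an upper bound is that a follower may take the lead with a large velocity, which displaces the sampling cube. No stability assumption on the followers is needed to deal with this.

**Theorem 5.2.** *There are constants $M=M(n,h,w,c_2)$ and $C$ with the following property. For each $d\in(0,1]$ there is a deterministic non-increasing schedule with $\rho_0=M$ such that, on every instance of $\mathcal P(d)$,*
$$P(\hat y_T\in R)\ge1-\alpha\qquad\text{whenever }T\ge C\,d^{-(n-1)}.$$

**Proof:** Put $\mu=\sqrt\lambda$. Choose an integer $m$ and $\zeta>0$ with $2(\zeta+\mu^m)/(1-\mu)\le1/4$. Let $\Delta_i=2^{-i}$, and let $I$ be the largest index with $\Delta_I\ge d$. Phase $i$, for $0\le i\le I$, consists of $N_i$ blocks of $m+1$ steps, all with radius $M\Delta_i$. Afterwards the radius stays constant. The numbers $M\ge32$ and $N_i\ge1$ are chosen below.

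*Target sets.* Define
$$H_i=\max\big\{H,\ \sup\{s:\operatorname{diam}\{f\le s\}\le\Delta_{i+1}\}\big\},\qquad E_i=\{f<H_i\}.$$
Then $E_I=R$, because $\Delta_{I+1}<d$.

For $s>H_i$, the compact convex set $\{f\le s\}$ contains a cube of side $d$ and has extent greater than $\Delta_{i+1}$ in some coordinate. Take a section of the cube perpendicular to that coordinate, and join it to the two extreme points. The resulting cones have total volume at least $\Delta_{i+1}d^{n-1}/n$. Let $s\downarrow H_i$. The set $\{f=H_i\}$ is null because $H_i>\min f$, so
$$\operatorname{vol}E_i\ge\Delta_{i+1}d^{n-1}/n.\tag{8}$$

Phase $i$ *fails* if $\hat y\notin E_i$ at its end. Put $K_t=\{f\le f(\hat y_t)\}$, and call a time $t$ in phase $i$ *live* if $\operatorname{diam}K_t\le\Delta_i$. If $R$ is not found by the end of phase $I$, then some phase is the first to fail. All times in that phase and the earlier ones are live.

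*Changes of leader.* Let $s$ be live, and let $\Delta$ be the value of $\Delta_i$ for its phase. A follower at distance $X$ from $\hat y_s$ can take the lead only by landing in $K_s$. By (3), this has probability at most $\Delta/(c_2X)$. Its new speed $U=\|v\|$ is then at most $X+\Delta$. Hence, for $u\ge2$,
$$P(\text{the leader changes in step }s\text{ and }U>u\Delta\mid\text{past})\le\frac{2h}{c_2u}.$$
If the leader changes in a live step $s$, let $Z_s$ count the integers $k\ge0$ with $\mu^kU>M\Delta/16$. Otherwise put $Z_s=0$. The times $s+1,\dots,s+Z_s$ are called *spoiled*. With $\beta=32h/(c_2M)$,
$$P(Z_s>k\mid\text{past})\le\beta\mu^k.\tag{9}$$

*Position of the sampling cube.* Call $t$ *quiet* if $u_{t-m},\dots,u_{t-1}$ all have norm at most $\zeta$. Let $t'\le t$ be the time at which the current leader took the lead. Phases are longer than $m$ and $\mu^m\le1/2$, so $\rho_s\le2\mu^{-(t-s)}\rho_t$ for $s\le t$. Lemma 4.1, applied from time $t'$, gives
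$$\frac{\|wv_{\tau,t}\|}{\rho_t}\le2\mu^{t-t'}\frac{\|v_{\tau,t'}\|}{\rho_{t'}}+2\sum_{s<t}\mu^{t-s}\|u_s\|.$$
The second term is at most $1/4$ if $t$ is quiet. The first is at most $2/M$ if $t'=0$. If $t'>0$, it is at most $1/4$ provided that $t'-1$ is live and $t$ is unspoiled, because $\rho_{t'}\ge\rho_{t'-1}/2$.

Thus, at a quiet unspoiled time with all times so far live, the sampling cube contains $\hat y_t+[-\rho_t/2,\rho_t/2]^n\supseteq K_t$. If $\hat y_t\notin E_i$, then $E_i\subseteq K_t$. By (8), the leader then hits $E_i$ with conditional probability at least
$$p_i=\frac{(d/\Delta_i)^{n-1}}{2n(2M)^n}.$$

*Counting these times.* The last steps of the blocks are quiet independently, each with probability $q=\zeta^{nm}$. Except with probability $e^{-qN_i/8}$, phase $i$ has at least $qN_i/2$ quiet times.

Let $e^\kappa=\mu^{-1/2}$. By (9), $E(e^{\kappa Z_s}\mid\text{past})\le1+C_2\beta$, where $C_2$ depends only on $w$. Choose $M$ so that $C_2\beta(m+1)\le\kappa q/16$. By Markov's inequality, the sum of $Z_s$ over phase $i$ exceeds $qN_i/8$ with probability at most $e^{-\kappa qN_i/16}$. Earlier phases spoil an initial segment of phase $i$. By (9), this segment is longer than $qN_i/8$ with probability at most $\beta\mu^{\lfloor qN_i/8\rfloor}/(1-\mu)$.

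Outside these events, phase $i$ has at least $qN_i/4$ quiet unspoiled times. The probability that $R$ is not found and phase $i$ is the first to fail is therefore at most
$$Ce^{-cN_i}+(1-p_i)^{qN_i/4}\le Ce^{-cp_iN_i}.$$
Take $N_i=\lceil C_3(i+1)/p_i\rceil$, with $C_3$ so large that these bounds sum to at most $\alpha$. The total length of the phases is at most
$$Cd^{-(n-1)}\sum_{i\ge0}(i+1)2^{-i(n-1)},$$
and the series converges because $n\ge2$. ■

For each fixed $\Gamma\ge M$, the best worst-case time under the radius condition is therefore of order exactly $d^{-(n-1)}$.

## 6. High-Dimensional Search Spaces

The search space is now $\mathcal S=[-1,1]^n$, and the following condition is assumed.

**Parameter condition:** *$c_1>(1-\sqrt w)^2$, and either $\bar v>0$ or $c_2>1$.*

For the standard values $w\approx0.7298$ and $c_1=c_2\approx1.4962$, the threshold $(1-\sqrt w)^2$ is about $0.02$, so the condition holds for every $\bar v$. Constants in this section depend only on $w,c_1,c_2,\bar v$ and $\Gamma$.

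### 6.1. A Convex Function on the Cube

Let $A$ and $B$ be disjoint non-empty sets of coordinates, of sizes $a\le n/2$ and $b$. For $0<\varepsilon\le1/8$, put
$$r(x)=\frac{\|x_A\|_1}a,\qquad W(x)=n\max\{0,\|x_{A^c}\|-1\},\qquad G(x)=\max_{j\in B}\big|x_j-\tfrac12\big|,$$
$$f=\max\{f_0,\ r+\varepsilon G\},\qquad\text{where } f_0=2r+W.\tag{10}$$
This function is convex, $A$-sharp and $(n+2)$-Lipschitz. Its minimum is 0, and it is at most 2 on $\mathcal S$. Since $G\le3/2+W/n$, one has $r+\varepsilon G\le f_0/2+2\varepsilon$, and hence
$$\max\{f,4\varepsilon\}=\max\{f_0,4\varepsilon\}.\tag{11}$$
Thus the correct signs of the coordinates in $B$ are revealed only below the level $4\varepsilon$, where Lemma 4.3 leaves the leader little room to move.

**Lemma 6.1.** *For large $n$, the probability that some follower improves its personal best within $T\ge1$ steps is at most $ChTe^{-cn}$.*

**Proof:** It suffices to consider the frozen swarm. Let $\delta,\eta,p$ be the constants of Lemma A.1. By Chernoff's bound, except with probability $he^{-\eta n/32}$, every initial position has at least $\eta n/8$ coordinates outside $A$ which lie in $[1-\eta,1]$.

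Fix a particle $i$, and condition on the one-particle process started from the best of the other particles. This process is independent of the initial state and random coefficients of particle $i$. It is the leader's process whenever $i$ is a follower. Since $f(\hat y_t)\le2$, the coordinates of $\hat y_t$ outside $A$ stay in $[-2,2]$.

The coordinates of a follower driven by this process are independent. By Lemma A.1, at any given time $t\ge1$, some coordinate outside $A$ has modulus at least $1+\delta$, except with probability $(1-p)^{\eta n/8}$. Then $f\ge n\delta>2$, so there is no improvement. Sum over $i$ and $t$. ■

**Theorem 6.2.** *Assume the radius and parameter conditions. There are $c\in(0,1]$ and $C$ such that, for all large $n$ and all $h,T\ge1$, the GCPSO applied to (10) satisfies*
$$P\big(f(\hat y_T)<\varepsilon/4\big)\le ChT\big(e^{-cn}+(Cn\varepsilon)^a\big)+\varepsilon^{-C}e^{-b/8}.\tag{12}$$
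*With $(T+1)e^{-b/8}$ added, the right side also bounds the probability that some $\hat y_t$ with $t\le T$ is at Euclidean distance less than $\sqrt b/8$ from a minimiser.*

**Proof:** By Lemma 6.1, it suffices to treat the frozen swarm. Let $\Omega$ be the event that all initial values exceed $4\varepsilon$. By (4), it fails with probability at most $h(2e\varepsilon)^a$.

Apply Lemma 4.3 with
$$F=4\varepsilon,\qquad k=n,\qquad\theta=\frac{120\Gamma n\varepsilon}{(1-\lambda)^2},\qquad\ell=\Big\lceil\frac{\ln\varepsilon}{\ln\lambda}\Big\rceil.$$
It may be assumed that $\theta\le1$, since (12) is otherwise trivial. Then $\bar\rho\le2\Gamma/\theta$, and (6) bounds the path length from time $\sigma+\ell$ to time $T$ by $1/4$.

Call a point *aligned* if more than $3b/4$ of its coordinates in $B$ are positive. By Hoeffding's inequality, at most the fraction $e^{-b/8}$ of the $2^b$ sign changes on $B$ make a given point aligned.

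Apply one such sign change to all initial positions, all initial velocities and all $u_t$. This preserves their joint distribution. By (11) and the symmetry of $f_0$, it also preserves $\Omega$. On $\Omega$ it preserves the identity of the leader, the time $\sigma$, and the outcomes of all steps before $\sigma$.

For a word $\omega$ of $j\le\ell$ outcomes, let $Y(\omega)$ be the value of $\hat y_{\sigma+j}$ obtained by prescribing the outcomes $\omega$ from step $\sigma$ onwards. It is a linear combination of the leader's initial position, its initial velocity and the $u_t$. The coefficients depend only on the outcomes, so $Y(\omega)$ undergoes the same sign change. Averaging over sign changes gives
$$P(\Omega,\ \sigma<\infty,\ Y(\omega)\text{ is aligned})\le e^{-b/8}.$$
There are fewer than $2^{\ell+1}\le\varepsilon^{-C}$ words. Outside all the exceptional events, none of $\hat y_\sigma,\dots,\hat y_{\sigma+\ell}$ is aligned.

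By the path length bound, every $\hat y_t$ with $\sigma\le t\le T$ then has at least $b/4$ coordinates in $B$ which are at most $1/4$. Such a point has $f\ge\varepsilon/4$, and its Euclidean distance from every minimiser is at least $\sqrt b/8$. Before time $\sigma$ one has $f(\hat y_t)>4\varepsilon$, which proves (12). The same symmetry gives $P(\Omega,\ t<\sigma,\ \hat y_t\text{ is aligned})\le e^{-b/8}$ for each $t$, which proves the last assertion. ■

### 6.2. Comparison with Blind Search

Let $V$ be the fraction of the cube occupied by $R=\{f<\varepsilon/4\}$. Blind search finds $R$ in $1/V$ samples on average. The region $R$ contains every point of the cube with $\|x_A\|<\varepsilon/8$ and $G<1/8$, and it lies in $\{r<\varepsilon/8\}$. By (4),
$$(\varepsilon/8)^a8^{-b}\le V\le\varepsilon^a.\tag{13}$$

**Corollary 6.3.** *Assume the radius and parameter conditions. Fix $\gamma\in(0,1)$ and $k>1/\gamma$, and put $\varepsilon=n^{-k}$. There are functions (10) with $1/V=e^{\Theta(n)}$ on which the probability that the GCPSO finds $R$ within $V^{-(1-\gamma)}$ evaluations tends to 0 as $n\to\infty$, uniformly in the swarm size and the rule.*

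**Proof:** Take $a=b=\lfloor cn/(k\ln n)\rfloor$, with $c$ from (12). By (13), $\ln(1/V)=(c+o(1))n$. If $hT\le V^{-(1-\gamma)}$, then
$$hTe^{-cn}\le e^{-(\gamma c-o(1))n},\qquad hT(Cn\varepsilon)^a\le e^{-((\gamma-1/k)c-o(1))n}.$$
The last term of (12) also tends to 0. If $h$ exceeds the budget, only initial positions are evaluated, and the probability is at most $V^\gamma$. ■

### 6.3. Multi-start Approach

The multi-start PSO (MPSO) of [2] re-initialises the swarm when a convergence test is met. Here any test is allowed. Each restart begins an independent run, with the personal bests and the radius reset.

**Corollary 6.4.** *Assume the radius and parameter conditions. In (10), take $a=\lfloor n/\ln n\rfloor$, $b=n-a$ and $\varepsilon=n^{-2}$. For large $n$, the minimiser is unique and $V\ge e^{-5n}$. There is $c'>0$ such that, for every swarm size and restart test, the following holds with probability at least $1-e^{-c'n}$. During the first $e^{c'n}$ evaluations, every global best position of the MPSO lies outside $R$, at Euclidean distance at least $\sqrt n/9$ from the minimiser.*

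**Proof:** Uniqueness holds because $A\cup B$ contains every coordinate, and (13) gives the bound on $V$. A budget of $N$ evaluations allows at most $N$ runs. Each uses at most $N$ particles, and a number of steps $T$ with $hT\le N$. Here $(Cn\varepsilon)^a=e^{-(1+o(1))n}$ and $b=(1-o(1))n$. Theorem 6.2, with $T$ increased to 1 if necessary, bounds the total exceptional probability by $N^2e^{-c''n}$ for some $c''>0$. Take $c'=c''/3$. ■

## 7. Conclusions

The cone in the convergence argument for the GCPSO gives the true worst-case order on convex problems. In fixed dimension, the best rule satisfying the radius condition takes time of order $d^{-(n-1)}$, one power of $d$ better than blind search of a unit cube. No fixed swarm size lowers this exponent. In high dimension, under the parameter condition, the exponential cost that [2] attributes to global search already arises on convex functions, with or without restarts.

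The upper bound concerns the schedule of Theorem 5.2, and is not claimed for the published doubling and halving rule. The hard functions are non-smooth, and the constants in Section 6 have not been optimised. Velocity clamping and the random particle variant of [2] are not covered.

## References

[1] van den Bergh, F., Engelbrecht, A. P.: A New Locally Convergent Particle Swarm Optimizer, *Proceedings of the IEEE International Conference on Systems, Man, and Cybernetics*, 2002.

[2] van den Bergh, F., Engelbrecht, A. P.: A Convergence Proof for the Particle Swarm Optimiser, *Fundamenta Informaticae*, **105**(4), 2010, 341–374.

[3] Glasmachers, T.: Global Convergence of the (1+1) Evolution Strategy, arXiv:1706.02887.

[4] Helwig, S., Wanka, R.: Theoretical Analysis of Initial Particle Swarm Behavior, *Parallel Problem Solving from Nature X*, 2008, 889–898.

[5] Huang, C., Zhang, Z.: Non-convergence Analysis of Probabilistic Direct Search, arXiv:2606.01320, 2026.

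[6] Jägersküpper, J.: Lower Bounds for Hit-and-Run Direct Search, *Stochastic Algorithms: Foundations and Applications*, 2007.

[7] Kennedy, J., Eberhart, R. C.: Particle Swarm Optimization, *Proceedings of the IEEE International Conference on Neural Networks*, 1995.

[8] Lehre, P. K., Witt, C.: Finite First Hitting Time versus Stochastic Convergence in Particle Swarm Optimisation, arXiv:1105.5540, 2011.

[9] Mühlenthaler, M., Raß, A., Schmitt, M., Wanka, R.: Exact Markov Chain-based Runtime Analysis of a Discrete Particle Swarm Optimization Algorithm on Sorting and OneMax, *Natural Computing*, 2022.

[10] Nesterov, Y., Spokoiny, V.: Random Gradient-Free Minimization of Convex Functions, *Foundations of Computational Mathematics*, **17**, 2017, 527–566.

[11] Patel, N. R., Smith, R. L., Zabinsky, Z. B.: Pure Adaptive Search in Monte Carlo Optimization, *Mathematical Programming*, **43**, 1989, 317–328.

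[12] Solis, F., Wets, R.: Minimization by Random Search Techniques, *Mathematics of Operations Research*, **6**, 1981, 19–30.

[13] Witt, C.: Why Standard Particle Swarm Optimisers Elude a Theoretical Runtime Analysis, *Foundations of Genetic Algorithms*, 2009, 13–20.

## A. Overshoot of a Follower

Consider one coordinate of a frozen follower:
$$v_{t+1}=wv_t+\phi_1(y-x_t)+\phi_2(g_t-x_t),\qquad x_{t+1}=x_t+v_{t+1}.$$
Here $x_0=y$ is uniform on $[-1,1]$, the velocity $v_0$ is independent and uniform on $[-\bar v,\bar v]$, and the attractors $g_t\in[-2,2]$ are deterministic.

**Lemma A.1.** *Under the parameter condition there are $\delta,\eta,p>0$, independent of the attractors, such that $g_0\in[1-\eta,1]$ implies $P(|x_t|\ge1+\delta)\ge p$ for every $t\ge1$.*

**Proof:** Write $\xi_t=x_t-y$.

*Steering.* Choose $\phi^*\in(0,c_1)$ with $(1+w-\phi^*)^2<4w$, which is possible by the parameter condition. The coefficients $(\phi_1,\phi_2)=(\phi^*,0)$ give
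$$\xi_{t+1}=(1+w-\phi^*)\xi_t-w\xi_{t-1}.$$
The characteristic roots are not real, so a non-zero solution takes both signs infinitely often. At some time, therefore, both $\xi$ and $v$ are positive. The coefficients $(0,0)$ keep them positive from then on.

By compactness there are $m$ and $\beta>0$ such that every state $(\xi,v)$ of norm 1 can be steered in exactly $m$ steps to $\xi\ge2\beta$, using $\phi_2=0$ throughout.

Put $\gamma=1/(8c_*)$, and rescale any state of norm at least $\gamma$ to norm 1. The rescaled values of $g_t-y$ lie in $[-3/\gamma,3/\gamma]$. By uniform continuity on a compact set, all coefficient sequences within a fixed distance of the steering sequence end with rescaled displacement at least $\beta$. Hence there is $q>0$ such that, from any state of norm at least $\gamma$ at time $s$,
$$P(\xi_{s+m}\ge\beta\gamma\mid\text{past})\ge q.\tag{14}$$
By reflection, the same holds for $-\xi_{s+m}$.

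*Times $t>m$.* Put $s=t-m$, and take $\delta\le\min\{\beta\gamma/2,1/2\}$. Suppose that $g_{s-1}\le0$; the other case is symmetric. With probability $\delta/2$ one has $y\ge1-\delta$. By (3), the conditional density of $x_s$ is then at most $2c_*$, so $|\xi_s|\ge\gamma$ with conditional probability at least $1/2$. By (14), $P(x_t\ge1+\delta)\ge\delta q/4$.

*Times $1\le t\le m$.* The first step is $x_1=y+wv_0+\phi_2(g_0-y)$.

If $\bar v>0$, put $u=w\bar v/2$. The conditions $v_0\ge\bar v/2$, $y\ge1-u/4$ and $\phi_2\le u/8$ give $x_1\ge1+u/2$.

If $\bar v=0$, then $c_2>1$. The conditions $y\le0$ and $\phi_2\ge(1+c_2)/2$ give $x_1\ge(1-\eta)(1+c_2)/2$, which exceeds 1 for small $\eta$.

In either case, after decreasing $\delta$, an event of fixed positive probability gives $x_1\ge1+2\delta$, and hence $v_1>0$. With all later coefficients equal to zero, $x_t$ would keep increasing. The possible states at time 1 form a bounded set. By uniform continuity, $x_t\ge1+\delta$ for all $t\le m$ whenever the later coefficients lie below a fixed positive constant. This again has fixed positive probability. ■
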